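# Efficient Online Learning of a Weighted Majority of K Votes Takes Θ(K² log K) Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted majority rule on $K$ binary votes, that is, a Boolean halfspace, can be learned online with $\Theta(K^2)$ mistakes when computation is free. The polynomial-time learner of Maass and Turán (1994) makes $O(K^2\log K)$ mistakes. We close this gap under a standard cryptographic assumption. If learning with errors (LWE) is hard for a quasi-polynomial modulus, then every polynomial-time learner makes $\Omega(K^2\log K)$ mistakes, even if it is randomized and uses arbitrary hypotheses. The same bound follows from the pseudorandomness of low-density subset sums. Some assumption is necessary, because the bound is false if P = NP. Under LWE with a subexponential modulus, the gap between efficient and unrestricted learners becomes polynomial in two settings: when most voters abstain, and for polynomial threshold functions of any fixed degree $d\ge2$.

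**Index Terms.** Online learning, mistake bounds, weighted majority, halfspaces, computational–statistical gaps, learning with errors.

## 1 Introduction

Many online systems decide by a weighted majority of binary votes, which may come from experts, sensors or features. When the right weights are unknown, the system must learn them from its own errors. The basic measure of this cost is the number of mistakes on the worst stream that some weighted majority rule labels correctly [1].

Three facts about this problem have been known for more than thirty years. First, the Perceptron and Winnow can make exponentially many mistakes in the number $K$ of votes [2]. Second, the Halving algorithm makes at most $K^2$ mistakes, and every learner makes $\Omega(K^2)$ [1], [2], [3]. However, Halving keeps track of $2^{\Theta(K^2)}$ rules. Third, a cutting-plane learner runs in polynomial time and makes $O(K^2\log K)$ mistakes [2], [4]. These facts leave open whether a polynomial-time learner can reach the optimal order $K^2$.

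We show that, under standard lattice assumptions, it cannot. We construct a target in which each of $\Omega(K)$ weights has $\Omega(K\log K)$ pseudorandom binary digits. The stream asks the learner for these digits one at a time. To ask for a digit, an instance must cancel all the more significant ones, and $K$ votes are too few to spell them out. We therefore generate the digits in blocks, each of which is a *linear* function of a short seed. Once a block has been asked for, later instances cancel it by including its seed. By then the seed is of no use to the learner.

The result has the following properties.

**TGT: Tight bound.** The lower bound matches the upper bound of [2] up to a constant factor.

**ARB: Arbitrary learners.** The learner may be randomized and need not predict with a weighted majority rule. Only its running time is restricted.

**OBL: Oblivious, noiseless stream.** The stream is sampled in polynomial time before learning starts. It is labeled without error by a rule with nonnegative integer weights.

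**STD: Standard assumptions.** Either LWE with modulus $\lambda^{\log\lambda}$ in dimension $\lambda$, or subset sum with density $\Theta(1/\log\lambda)$, suffices. LWE with polynomial moduli already rules out $O(K^2)$ mistakes.

**POL: Polynomial gaps.** For abstaining voters and for polynomial threshold functions, the same construction separates efficient from unrestricted learners by a power of $K$.

Section 2 discusses earlier work. Section 3 describes the model and the stream. Section 4 states the lower bound, and Section 5 gives the two extensions. Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Works

Littlestone [1] characterized the optimal mistake bound of a class when computation is free. There are at most $2^{K^2}$ threshold functions of $K\ge2$ variables [3], which gives the bound for Halving. Maass and Turán [2] reduced learning to convex feasibility and obtained $O(K^2\log K)$ mistakes from Vaidya's method [4]. They also proved the lower bound $\Omega(K^2)$. That order can be obtained by letting half of the weights be powers of two and running a binary search on each of the others. Our stream keeps this outline, but makes every search longer by a factor $\Theta(\log K)$.

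Håstad [5] and Alon and Vu [6] constructed threshold functions whose integer weights need $\Omega(K\log K)$ bits. Our Lemma 3 adapts the triangular structure over subsets that underlies these constructions. Its inclusion–exclusion form goes back to Lindström's work on coin weighing [7]. Large weights alone cannot prove our result, since Halving is unaffected by them.

Blum [8] used one-way functions to construct a class that is efficiently PAC learnable but not efficiently learnable online. The idea that later instances may disclose the secrets behind earlier labels is his. Cryptographic gaps in sample complexity appear in [9], [10]. These works design their classes for the separation, or restrict the number of relevant variables. Here the class consists of all Boolean halfspaces, so the target can evaluate only one linear form. The hardness of optimal mistake-bound learning for a class given as part of the input [11], [12] does not apply to this fixed class.

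Known hardness results for improper learning of halfspaces use label noise [13], [14], [15], [16], or intersections of several halfspaces [17]. In our setting a consistent hypothesis can always be found by linear programming. To our knowledge, the earlier lower bounds for arbitrary predictors in this setting are all information-theoretic, so they cannot exceed the bound for Halving.

The pseudorandom generators we use are known. They come from subset sum [18], [19] and from LWE [20], [21], [22]. Table 1 compares our lower bounds with the known upper bounds.

**Table 1.** Mistake bounds. The last two rows assume LWE with modulus $2^{\lceil\lambda^\delta\rceil}$, where $0<\delta<1$, and $a=(1+\delta)/(1+2\delta)$.

| Class | Halving | Efficient upper bound, from [2] | Efficient lower bound, this paper |
|---|---|---|---|
| Weighted majority | $K^2$ | $O(K^2\log K)$ | $\Omega(K^2\log K)$ |
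| $O(K^a\log K)$ active votes | $O(K^{1+a}\log^2K)$ | $O(K^2\log K)$ | $\Omega(K^2)$ |
| Degree $d\ge2$ | $O(K^{d+1})$ | $O(K^{2d}\log K)$ | $\Omega(K^{d+1+\delta/(1+\delta)}/\log K)$ |

## 3 Learning Framework and the Proposed Stream

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. A *weighted majority rule* on $K$ votes is a function
$$f(\mathbf x)=\operatorname{sgn}(w_0+\mathbf w\cdot\mathbf x),\qquad \mathbf x\in\{-1,1\}^K,$$
where $\operatorname{sgn}(0)=1$. We also use *ternary* votes in $\{-1,0,1\}$, where $0$ is an abstention.

In round $t$ the learner receives an instance $\mathbf x_t$, predicts a label, and is then told $f(\mathbf x_t)$. The target $f$ is fixed and unknown. A learner is *efficient* if it is a possibly randomized algorithm that spends time polynomial in $K$ and $t$ on round $t$. Its *mistake bound* is the supremum, over targets and fixed sequences of instances, of its expected number of mistakes.

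The stream is built from a generator and an encoding.

A **linear generator** has a security parameter $\lambda$, which ranges over the powers of two, a seed length $\ell=\ell(\lambda)$, and an output length $b=b(\lambda)$. It consists of two samplers that run in time $\operatorname{poly}(\lambda)$. The first outputs a public key, which contains a vector $\mathbf g\in\mathbb Z_{\ge0}^{\ell}$. The second takes the public key and outputs a *seed* $\mathbf z\in\{-1,0,1\}^{\ell}$ such that
$$0\le\mathbf g\cdot\mathbf z<2^b .$$

We use one public key and an array of seeds $\mathbf z_{p,i}$, indexed by a *phase* $p\in[P]$ and an *item* $i\in[I]$. Their values are $v_{p,i}=\mathbf g\cdot\mathbf z_{p,i}$.

An **$(I,P)$-encoding** in a class of functions is a map
$$(p,i,\theta;\ \mathbf z_{1,i},\dots,\mathbf z_{p-1,i})\ \longmapsto\ \mathbf x(p,i,\theta),$$
computable in time $\operatorname{poly}(K)$, with the following property. For every public key and every array of seeds, the class contains a target $f$ such that
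$$f(\mathbf x(p,i,\theta))=1\iff v_{p,i}\ge\theta \tag{1}$$
for all $p\in[P]$, all $i\in[I]$ and all integers $0\le\theta<2^b$. Thus an instance of phase $p$ may depend on the seeds of earlier phases, but not on those of phase $p$.

> **Algorithm 1: The hard stream**
>
> 1. Sample a public key. Given the key, sample independent seeds $\mathbf z_{p,i}$.
> 2. For each $(p,i,j)\in[P]\times[I]\times[b]$, in lexicographic order:
>    - Write $v_{p,i}$ with $b$ bits, most significant first.
>    - Let $\theta$ consist of the first $j-1$ of these bits, then a one, then $b-j$ zeros.
>    - Present the instance $\mathbf x(p,i,\theta)$.
>    - Reveal the label $1$ if bit $j$ of $v_{p,i}$ is one, and $-1$ otherwise.

The stream has $N=PIb$ rounds. For the chosen $\theta$, bit $j$ of $v_{p,i}$ is one exactly when $v_{p,i}\ge\theta$. By (1), a single target therefore labels the whole stream correctly.

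## 4 Mistakes of Efficient Learners

### 4.1 Definitions

Two families of distributions are *indistinguishable* if every family of circuits of size $\operatorname{poly}(\lambda)$ tells them apart with advantage $\lambda^{-\omega(1)}$. A linear generator is **secure** if the public key together with $\mathbf g\cdot\mathbf z$ is indistinguishable from the public key together with an independent uniform integer in $[0,2^b)$.

**Assumption LWE($k$).** Let $q=2^{k(\lambda)}$. There is an efficiently samplable distribution $\chi$ on the integers of $[-\lambda,\lambda]$ for which
$$(A,\ A\mathbf s+\mathbf e \bmod q)\qquad\text{and}\qquad(A,\ \mathbf u)$$
are indistinguishable. Here $A\in\mathbb Z_q^{\lambda\times\lambda}$ and $\mathbf u\in\mathbb Z_q^\lambda$ are uniform, and $\mathbf s,\mathbf e\sim\chi^\lambda$, all independently.

This is decisional LWE [20] in the short-secret form of [21], with only $\lambda$ samples. The usual choice of $\chi$ is a discrete Gaussian of width $\Theta(\sqrt\lambda)$ with its negligible tail removed. The assumption is supported by quantum reductions from worst-case lattice problems with approximation factor $q\cdot\operatorname{poly}(\lambda)$ [20], [22].

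**Assumption SS.** For some constant $c>0$ and $b=\lceil c\lambda\log\lambda\rceil$, the pair $(\mathbf a,\ \mathbf a\cdot\mathbf s\bmod 2^b)$ is indistinguishable from uniform. Here $\mathbf a\in\mathbb Z_{2^b}^\lambda$ and $\mathbf s\in\{0,1\}^\lambda$ are uniform and independent.

This is the subset sum generator of [18], at the order of density used in [19].

Finally, a **ruler** with $P$ rows and $\rho$ columns is a matrix $R\in\mathbb Z_{\ge0}^{P\times\rho}$ together with vectors $\mathbf r(p,\theta)\in\{-1,0,1\}^\rho$, one for each $p\in[P]$ and each integer $0\le\theta<2^b$. The vectors must be computable in time $\operatorname{poly}(P,\rho,b)$, and must satisfy
$$\big(R\,\mathbf r(p,\theta)\big)_{p'}\ \begin{cases}=0&\text{if }p'<p,\\ =\theta&\text{if }p'=p,\\ \in[0,\theta]&\text{if }p'>p.\end{cases}\tag{2}$$
The *plain ruler* has $Pb$ columns. Row $p$ has the entries $1,2,\dots,2^{b-1}$ in its own block of $b$ columns and zeros elsewhere. The vector $\mathbf r(p,\theta)$ has the bits of $\theta$ in that block and zeros elsewhere.

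### 4.2 Bounds on the Number of Mistakes

Lemma 1 supplies generators whose output is much longer than their seed. Lemma 2 shows that the labels of Algorithm 1 are unpredictable. Lemma 3 gives a ruler that is shorter than the plain one by a logarithmic factor, and Lemma 4 turns any ruler into an encoding. Theorem 1 combines the last three lemmas, and Theorem 2 specializes it to the two assumptions.

**Lemma 1.** *Under LWE($k$) there is a secure linear generator with $b=\lambda k$ and $\ell=3\lambda(2\log\lambda+1)$. Under SS there is one with $b=\lceil c\lambda\log\lambda\rceil$ and $\ell=\lambda+\log\lambda$.*

*Proof:* The generators are given in Appendix A. ∎

**Lemma 2.** *Suppose that a class has an $(I,P)$-encoding for a secure linear generator, where $K^{\Omega(1)}\le\lambda\le K$ and $N=PIb\le\operatorname{poly}(K)$. Then every efficient learner for the class has mistake bound at least $(1/2-o(1))N$ as $K\to\infty$.*

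*Proof:* The reduction is given in Appendix B. ∎

**Lemma 3.** *For every even $m\ge2$ there is a ruler with $P=2^{m-1}$ rows and $\rho=2P\lceil 2b/m\rceil$ columns.*

*Proof:* The ruler is constructed in Appendix C. ∎

**Lemma 4.** *Given a ruler with $P$ rows and $\rho$ columns, the weighted majority rules on*
$$n=I+P(\ell+1)+\rho$$
*ternary votes have an $(I,P)$-encoding. Its targets have nonnegative integer weights and $w_0=0$. The instance $\mathbf x(p,i,\theta)$ has at most $2+P\ell$ more nonzero entries than $\mathbf r(p,\theta)$. The weighted majority rules on $K\ge2n$ binary votes also have an $(I,P)$-encoding.*

*Proof:* The encoding is constructed in Appendix D. ∎

*Remark 1.* Each phase uses votes for two purposes, a seed and a part of the ruler. To fit $\Omega(K\log K)$ digits into a weight, both must cost only $O(b/\log K)$ votes. Lemma 1 achieves this for the seed, and Lemma 3 for the ruler. Either saving alone would give only $N=O(K^2)$.

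**Theorem 1.** *Fix $\epsilon>0$ and a secure linear generator. Let $\lambda=\lambda(K)$ satisfy $K^\epsilon\le\lambda\le K$ and $\max\{\ell,b\}\le K^{1-2\epsilon}$. Then, for every efficient learner and all sufficiently large $K$, the mistake bound on weighted majority rules with $K$ binary votes is at least*
$$\frac{K^2}{1100}\,\min\Big\{\frac b\ell,\ \epsilon\log K\Big\}.$$

*Proof:* The parameters are chosen in Appendix E. ∎

**Theorem 2.** *Assume LWE($\log^2\lambda$) or SS. Then every efficient learner for weighted majority rules on $K$ binary votes has mistake bound $\Omega(K^2\log K)$. Hence the optimal mistake bound among efficient learners is $\Theta(K^2\log K)$.*

*Proof:* Take $\epsilon=1/8$, and let $\lambda$ be the largest power of two not exceeding $\sqrt K$. For large $K$, both generators of Lemma 1 satisfy $\max\{\ell,b\}\le K^{3/4}$ and $b/\ell=\Omega(\log K)$. Theorem 1 gives the lower bound. Maass and Turán [2] give a polynomial-time learner that makes $O(K^2\log K)$ mistakes on every Boolean threshold function of $K$ variables. ∎

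*Remark 2.* Suppose only that LWE($\kappa\log\lambda$) holds for every positive integer constant $\kappa$, so that the moduli are polynomial. Then $b/\ell\ge\kappa/7$ for $\lambda\ge 8$. Theorem 1 applies for each $\kappa$, so every efficient learner has mistake bound $\omega(K^2)$.

*Remark 3.* An unconditional proof of the lower bound would show that P ≠ NP. Every rule has integer weights with $\operatorname{poly}(K)$ bits [3], and its lexicographically first such representation can be recognized in the polynomial hierarchy. The number of rules consistent with a labeled stream can therefore be approximated within a factor 2 in that hierarchy [23]. If P = NP, this takes polynomial time. A learner that predicts the label with the larger estimated count eliminates at least a fifth of the consistent rules with each mistake. It thus makes $O(K^2)$ mistakes.

*Remark 4.* The reduction in Appendix B runs the learner once and has polynomial overhead. Fix $0<\epsilon<1/5$ and take $\lambda=\Theta(K^{1-3\epsilon})$. If circuits of size $2^{\lambda^{1-\epsilon}}$ have advantage $o(1)$ against LWE($\log^2\lambda$), the same proof gives $\Omega(\epsilon K^2\log K)$ mistakes for learners that spend time $2^{K^{1-5\epsilon}}$ per round.

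## 5 Extended Bounds

For weighted majority rules on the full cube, the upper bound of [2] limits the gap to a logarithmic factor. This section considers two settings in which the gap is polynomial. Throughout, $\delta\in(0,1)$ is a constant.

### 5.1 Abstaining Voters

Suppose that the votes are ternary and that at most $s$ of them are nonzero in each round. There are at most $(2K+1)^s$ instances, and the class has VC dimension at most $K+1$. By Sauer's lemma it has $2^{O(Ks\log K)}$ distinct members on this domain. Halving therefore makes $O(Ks\log K)$ mistakes. Efficient learners cannot always benefit from sparsity in this way.

**Theorem 3.** *Assume LWE($\lceil\lambda^\delta\rceil$), and let $a=(1+\delta)/(1+2\delta)<1$. For some $s=O(K^a\log K)$, every efficient learner has mistake bound $\Omega(K^2)$ on instances with at most $s$ nonzero votes. Halving makes $O(K^{1+a}\log^2K)$ mistakes on such instances.*

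*Proof:* The parameters are chosen in Appendix F. ∎

*Remark 5.* The lower bound is within a factor $O(\log K)$ of the efficient upper bound, which makes no use of sparsity. As $\delta\to1$, the exponent $1+a$ for Halving tends to $5/3$.

### 5.2 Polynomial Threshold Functions

A polynomial threshold function of degree $d$ is the sign of a real polynomial of degree at most $d$ in $K$ Boolean variables. For fixed $d$ it is a weighted majority of $O(K^d)$ monomials. By Sauer's lemma there are $2^{O(K^{d+1})}$ such functions, so Halving makes $O(K^{d+1})$ mistakes. Running the learner of [2] on the monomials gives $O(K^{2d}\log K)$ mistakes.

**Theorem 4.** *Assume LWE($\lceil\lambda^\delta\rceil$), and fix $d\ge2$. Every efficient learner for polynomial threshold functions of degree $d$ in $K$ Boolean variables has mistake bound*
$$\Omega\big(K^{d+1+\delta/(1+\delta)}/\log K\big).$$

*Proof:* The encoding is constructed in Appendix G. ∎

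*Remark 6.* If the assumption holds for every $\delta<1$, efficient learners lose a factor $K^{1/2-o(1)}$ against Halving. Unlike Theorem 2, this bound is not known to be tight.

## 6 Conclusion

Under LWE with a quasi-polynomial modulus, or the subset sum assumption, the optimal mistake bound for learning Boolean halfspaces in polynomial time is $\Theta(K^2\log K)$. The cutting-plane learner of Maass and Turán is thus optimal among efficient learners, although Halving is better by a factor $\Theta(\log K)$. With a larger modulus, the gap becomes polynomial for sparse instances and for polynomial threshold functions. The exact exponent for degree $d\ge2$ remains open.

## Appendix A: Proof of Lemma 1

**LWE.** The public key consists of $A$, with entries represented in $[0,q)$, and a vector $\mathbf g$ defined below. To sample a seed, draw $\mathbf s,\mathbf e\sim\chi^\lambda$ and set
$$\mathbf c=\lfloor(A\mathbf s+\mathbf e)/q\rfloor,\qquad \mathbf y=A\mathbf s+\mathbf e-q\mathbf c,$$
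where the floor is taken entrywise. Then $\mathbf y=A\mathbf s+\mathbf e\bmod q$. Every entry of $A\mathbf s+\mathbf e$ has absolute value at most $(q-1)\lambda^2+\lambda\le q\lambda^2$. Hence every entry of $\mathbf c$ has absolute value at most $\lambda^2$.

Read $\mathbf y$ as an integer in base $q$:
$$v=\sum_{h=1}^\lambda q^{h-1}y_h=\sum_{j=1}^\lambda\Big(\sum_{h=1}^\lambda q^{h-1}A_{hj}\Big)s_j+\sum_{h=1}^\lambda q^{h-1}e_h+\sum_{h=1}^\lambda q^{h}(-c_h).\tag{3}$$
This is a linear form in the $3\lambda$ entries of $(\mathbf s,\mathbf e,-\mathbf c)$. Its coefficients are nonnegative integers that depend only on $A$.

Each entry has absolute value at most $\lambda^2$. It can therefore be written as $\sum_{t=0}^{2\log\lambda}2^tz_t$ with $z_t\in\{-1,0,1\}$, by multiplying the bits of its absolute value by its sign. Let $\mathbf z$ list these digits for all entries, so that $\ell=3\lambda(2\log\lambda+1)$. For digit $t$ of an entry, let the corresponding coordinate of $\mathbf g$ be $2^t$ times the coefficient of that entry in (3). Then
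$$\mathbf g\cdot\mathbf z=v\in[0,q^\lambda)=[0,2^b).$$

The vector $\mathbf g$ is efficiently computable from $A$, and $\mathbf y\mapsto v$ is an efficiently computable bijection from $\mathbb Z_q^\lambda$ to the integers of $[0,2^b)$. A distinguisher for the generator would thus contradict LWE($k$).

**Subset sum.** Represent the entries of $\mathbf a$ in $[0,2^b)$. The integer $h=\lfloor\mathbf a\cdot\mathbf s/2^b\rfloor$ lies in $[0,\lambda)$, so it has $\log\lambda$ bits. Let
$$\mathbf g=(\mathbf a,\ 2^b,2^{b+1},\dots,2^{b+\log\lambda-1}),$$
and let $\mathbf z$ consist of $\mathbf s$ followed by $-1$ times the bits of $h$, least significant first. Then $\mathbf g\cdot\mathbf z=\mathbf a\cdot\mathbf s\bmod2^b$, and security is Assumption SS. ∎

## Appendix B: Proof of Lemma 2

Let the expected number of mistakes of the learner on Algorithm 1 be $(1/2-\alpha)N$. The expectation is over the key, the seeds and the learner's coins. We run the learner with a clock, so that it returns a prediction within its time bound on any input.

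We build a distinguisher. It receives a public key and an integer $v^*\in[0,2^b)$, and proceeds as follows.

1. Choose $(p^*,i^*,j^*)$ uniformly in $[P]\times[I]\times[b]$.
2. For each pair $(p,i)$ that precedes $(p^*,i^*)$, sample a seed $\mathbf z_{p,i}$ using the public key, and set $v_{p,i}=\mathbf g\cdot\mathbf z_{p,i}$. Set $v_{p^*,i^*}=v^*$.
3. Run the learner on the stream of Algorithm 1 up to round $(p^*,i^*,j^*)$.
4. Accept if the learner makes a mistake in that round.

Step 3 needs the values of the pairs up to $(p^*,i^*)$, and the seeds of the phases before $p^*$. All of these are available. In particular, no seed for $v^*$ is needed.

Suppose that $v^*$ comes from the generator. The simulated rounds then have exactly the distribution of the corresponding rounds of Algorithm 1. Since the last round is chosen uniformly, the acceptance probability is $1/2-\alpha$.

Suppose instead that $v^*$ is uniform, and condition on $(p^*,i^*,j^*)$. Everything the learner sees before its last prediction is determined by the key, the sampled seeds and the first $j^*-1$ bits of $v^*$. This includes the last instance. The last label is determined by bit $j^*$ of $v^*$, which is uniform and independent of all these. The acceptance probability is therefore $1/2$.

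The distinguisher has advantage $|\alpha|$ and runs in time $\operatorname{poly}(K)=\operatorname{poly}(\lambda)$. Suppose that $|\alpha|$ exceeded a positive constant for infinitely many $K$. These $K$ give infinitely many values of $\lambda$. For each such $\lambda$, hardwire one such $K$, its parameters, and the best coins. The resulting polynomial-size circuits contradict security. Hence $\alpha=o(1)$.

By averaging, some fixed key and array of seeds give at least $(1/2-o(1))N$ expected mistakes over the learner's coins. By (1), the resulting fixed stream is labeled by a member of the class. ∎

## Appendix C: Proof of Lemma 3

Let $B=2^{m/2}$ and $T=\lceil2b/m\rceil$, so that $B^T\ge2^b$. At least half of the subsets of $[m]$ have size at most $m/2$. Choose $P=2^{m-1}$ distinct such subsets $S_1,\dots,S_P$, listed in order of nondecreasing size.

The columns are indexed by the pairs $(t,U)$ with $0\le t<T$ and $U\subseteq[m]$. There are $T2^m=2PT$ of them. Define
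$$R_{p,(t,U)}=B^t\,\mathbb 1\{S_p\subseteq U\}.$$

Fix $p$ and $\theta$. Write $S=S_p$ and $\theta=\sum_{t<T}a_tB^t$ with $0\le a_t<B$. The set $[m]\setminus S$ has at least $B$ subsets. Let $\mathcal A_t$ consist of the first $a_t$ of them in lexicographic order, and define $\mathbf r=\mathbf r(p,\theta)$ by
$$r_{(t,U)}=(-1)^{|S\setminus U|}\,\mathbb 1\{U\setminus S\in\mathcal A_t\}.$$
This vector is ternary and computable in polynomial time.

Consider a row $p'$, and let $S'=S_{p'}$. Every $U$ splits uniquely as $W\cup V$ with $W\subseteq S$ and $V\subseteq[m]\setminus S$. Therefore
$$\sum_{U\supseteq S'}r_{(t,U)}=\Bigg(\sum_{S'\cap S\subseteq W\subseteq S}(-1)^{|S\setminus W|}\Bigg)\cdot\big|\{V\in\mathcal A_t:\ S'\setminus S\subseteq V\}\big|.\tag{4}$$
The first factor is an alternating sum over the subsets of $S\setminus S'$. It equals $1$ if $S\subseteq S'$ and $0$ otherwise. There are three cases.

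- If $p'<p$, then $|S'|\le|S|$ and $S'\ne S$. Hence $S\not\subseteq S'$, and (4) equals $0$.
- If $p'=p$, then (4) equals $|\mathcal A_t|=a_t$.
- If $p'>p$, then (4) lies in $[0,a_t]$.

Multiplying by $B^t$ and summing over $t$ gives (2). ∎

## Appendix D: Proof of Lemma 4

Let $\beta=2^{b+1}$, and give phase $p$ the scale $\sigma_p=2\beta^{P-p}$. Write $R_p$ for row $p$ of the ruler. The votes are divided into four groups. The table gives the target weights $\mathbf w$ and the instance $\mathbf x=\mathbf x(p,i,\theta)$.

| Votes | Total number | Target weight | Value in $\mathbf x(p,i,\theta)$ |
|---|---|---|---|
| Selector $i'\in[I]$ | $I$ | $\sum_{p'}\sigma_{p'}v_{p',i'}$ | $\mathbb 1\{i'=i\}$ |
| Seed block $p'\in[P]$ | $P\ell$ | $\sigma_{p'}\mathbf g$ | $-\mathbf z_{p',i}$ if $p'<p$, and $\mathbf 0$ otherwise |
| Marker $p'\in[P]$ | $P$ | $\sigma_{p'}/2$ | $\mathbb 1\{p'=p\}$ |
| Ruler block | $\rho$ | $\sum_{p'}\sigma_{p'}R_{p'}$ | $-\mathbf r(p,\theta)$ |

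The weights are nonnegative integers and do not depend on $(p,i,\theta)$. The instance is ternary and uses only the permitted seeds. Outside the ruler block it has at most $2+P\ell$ nonzero entries.

For each $p'<p$, seed block $p'$ contributes $-\sigma_{p'}v_{p',i}$. This exactly cancels the corresponding term in the weight of selector $i$. By (2),
$$\mathbf w\cdot\mathbf x=\sigma_p\Big(v_{p,i}-\theta+\frac12\Big)+\sum_{p'>p}\sigma_{p'}\Big(v_{p',i}-\big(R\,\mathbf r(p,\theta)\big)_{p'}\Big).\tag{5}$$

Each difference in the last sum is between two numbers of $[0,2^b-1]$. The sum therefore has absolute value at most
$$(2^b-1)\sum_{p'>p}\sigma_{p'}\le\frac{2^b-1}{\beta-1}\,\sigma_p<\frac{\sigma_p}2 .$$
The first term of (5) is at least $\sigma_p/2$ if $v_{p,i}\ge\theta$, and at most $-\sigma_p/2$ otherwise. It thus determines the sign, which proves (1).

To pass to binary votes, replace each ternary vote by two binary votes, each with the original weight. Represent $1$, $0$ and $-1$ by $(1,1)$, $(1,-1)$ and $(-1,-1)$. This doubles $\mathbf w\cdot\mathbf x$. Any remaining votes receive weight zero and value $1$. ∎

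## Appendix E: Proof of Theorem 1

Let
$$J=\max\Big\{\ell,\ \frac b{\epsilon\log K}\Big\},\qquad I=\lfloor K/4\rfloor.$$
For large $K$ we have $1\le J\le K^{1-2\epsilon}$. Let $m$ be the largest even integer for which $P=2^{m-1}\le K/(32J)$. By maximality,
$$P>\frac K{128J}.$$
Hence $2^m>K^{2\epsilon}/64\ge K^\epsilon$ for large $K$, that is, $m\ge\epsilon\log K$.

It follows that $\lceil2b/m\rceil\le2J+1$. With the ruler of Lemma 3, the number of ternary votes in Lemma 4 is
$$I+P\big(\ell+1+2\lceil2b/m\rceil\big)\le\frac K4+P(5J+3)\le\frac K4+8PJ\le\frac K2 .$$
Thus the weighted majority rules on $K$ binary votes have an $(I,P)$-encoding. The length of its stream is polynomial in $K$ and satisfies
$$N=PIb\ge\lfloor K/4\rfloor\,\frac K{128}\cdot\frac bJ=\Big(\frac1{512}-o(1)\Big)K^2\min\Big\{\frac b\ell,\ \epsilon\log K\Big\}.$$
Lemma 2 gives $(1/2-o(1))N$ mistakes. Since $1024<1100$, the stated bound holds for large $K$. ∎

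## Appendix F: Proof of Theorem 3

Let $\lambda$ be the largest power of two with $\lambda^{1+2\delta}\le K$. The generator of Lemma 1 has
$$b=\lambda\lceil\lambda^\delta\rceil=\Theta(K^a),\qquad \ell=O(\lambda\log\lambda).$$
In particular, $\ell+1\le b$ for large $K$. Set $I=\lfloor K/2\rfloor$ and $P=\lfloor K/(4b)\rfloor$, and apply Lemma 4 with the plain ruler.

The number of ternary votes is $I+P(\ell+1+b)\le K/2+2Pb\le K$. Unused voters always abstain. Each instance has at most
$$2+P\ell+b=O\big(K\lambda^{-\delta}\log\lambda+K^a\big)=O(K^a\log K)$$
nonzero votes, and we take this number as $s$.

Since $b=o(K)$, the stream has $N=(1/8-o(1))K^2$ rounds. Lemma 2 gives $(1/16-o(1))K^2$ mistakes. The bound for Halving follows from the count in Section 5.1. ∎

## Appendix G: Proof of Theorem 4

We use variables in $\{0,1\}$. The affine change to $\{-1,1\}$ preserves degrees.

Let $\lambda$ be the largest power of two with $\lambda^{1+\delta}\le K/8$. The generator of Lemma 1 has $b=\Theta(K)$, with $b\le K/4$, and $\ell=\Theta(K^{1/(1+\delta)}\log K)$. Set
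$$n_0=\Big\lfloor\frac K{2d}\Big\rfloor,\qquad I=n_0^d,\qquad P=\Big\lfloor\frac K{4(2\ell+1)}\Big\rfloor=\Theta\Big(\frac{K^{\delta/(1+\delta)}}{\log K}\Big).$$
Identify the items with the tuples $i=(i_1,\dots,i_d)\in[n_0]^d$. The variables are:

- selector variables $u_{c,j}$, for $c\in[d]$ and $j\in[n_0]$;
- two seed blocks $\mathbf y_p^+,\mathbf y_p^-\in\{0,1\}^\ell$ and a marker $h_p$, for each phase $p$;
- threshold bits $t_0,\dots,t_{b-1}$, shared by all phases.

Their number is $dn_0+P(2\ell+1)+b\le K$. Any remaining variables are set to zero. With the scales $\sigma_p$ of Appendix D, the target is the sign of
$$F=\sum_{i}\Big(\sum_p\sigma_pv_{p,i}\Big)\prod_{c=1}^du_{c,i_c}-\sum_p\sigma_p\,\mathbf g\cdot(\mathbf y_p^+-\mathbf y_p^-)+\sum_p\sigma_ph_p\Big(\frac12-\sum_{j=0}^{b-1}2^jt_j\Big).$$
This polynomial has degree at most $d$, because $d\ge2$.

The instance $\mathbf x(p,i,\theta)$ sets $u_{1,i_1},\dots,u_{d,i_d}$ and $h_p$ to one, and writes $\theta$ in the threshold bits. For each $p'<p$, it sets $\mathbf y_{p'}^+$ and $\mathbf y_{p'}^-$ to the positive and negative parts of $\mathbf z_{p',i}$. All other variables are zero. On this instance,
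$$F=\sigma_p\Big(v_{p,i}-\theta+\frac12\Big)+\sum_{p'>p}\sigma_{p'}v_{p',i}.$$
As in Appendix D, the last sum has absolute value less than $\sigma_p/2$, so (1) holds. The stream has
$$N=PIb=\Theta\big(K^{d+1+\delta/(1+\delta)}/\log K\big)$$
rounds, and Lemma 2 completes the proof. ∎
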